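# On the Universality of Training Dynamics under the Sinkhorn Proxy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gretton et al. (2026) identified the normalization used in drifting models with one sweep of a Sinkhorn-type iteration, and showed that the resulting field, the Sinkhorn Proxy, need not be a Wasserstein gradient. This note asks how much of gradient descent survives when a generator is trained with such a field, and whether further sweeps help. We prove three main results for the Gaussian kernel. First, for every compactly supported target density, every temperature and every finite number of sweeps, any bounded smooth vector field that vanishes at the true parameter is exactly the training field of an identifiable generator. The same holds for truncated Sinkhorn–Knopp iterations in dimension at least two. Second, with the proxy or any of its iterates, training can carry a suitable generator from arbitrarily near the target to arbitrarily near any compactly supported distribution. Third, after $n$ sweeps at temperature $\tau$, a target of radius $D$ can repel at a rate exponential in $2^{-n}D^2/\tau$.

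## 1 Introduction

A drifting model (Deng et al., 2026) trains a one-step generator by regressing each sample onto a displaced copy of itself. When the displacement is the negative Wasserstein gradient of a divergence, this is gradient descent on that divergence, whatever the generator. The fully converged Sinkhorn drift is of this kind. In practice the normalization is stopped after finitely many sweeps, often just one.

Gretton et al. (2026) analysed the one-sweep field, which they call the Sinkhorn Proxy. Under a finite-mass assumption they showed that it vanishes only at the target. They also gave a pair of point masses for which it has non-zero curl. This leaves room for weaker guarantees: the target might still be locally stable, some divergence might still decrease, or these properties might return after a few more sweeps. In this note we show that, for general generators, all of these fail at every compactly supported target with a density.

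Section 2 recalls the training rule and defines the drifts that we consider. In Section 3 we show that the training field can have any Jacobian at the true parameter, and then that the entire field can be prescribed. The only constraint is that the true parameter is stationary, so the non-gradient property holds in the strongest possible form. We next show that training can end arbitrarily far from the target, and give an explicit example with fast repulsion. Section 4 treats finite data sets, mini-batches and the normalization implemented by Deng et al. The main proofs are in the appendices.

**Related work.** Franz et al. (2026) show that the mean-shift drift is generally not conservative for non-Gaussian kernels. Stéphanovitch and Aamari (2026) show that the Gaussian score-difference drift does not come from any $C^2$ energy, and prove that its convergence can be logarithmically slow. He et al. (2026) train with truncated Sinkhorn–Knopp iterations and bound the truncation error geometrically in the number of iterations. These results do not determine which training dynamics are possible. Our results also cover drifts with zero curl, including drifts in dimension one.

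The closest antecedent outside drifting is the spiral example of Tsitsiklis and Van Roy (1997), in which a curved parametrization makes temporal-difference learning diverge. Brandfonbrener and Bruna (2020) extended it to non-reversible chains in general. We use the same principle, together with the spirals of Nash (1954). Inducing a prescribed differential form by a map is a classical theme (Gromov, 1986), and the notion of universality is in the spirit of Tao (2017). Our passage from numerical ranges to arbitrary matrices is related to Bourin (2003). The main new ingredient is a complex-analytic study of the linearized drift, valid for every finite number of sweeps.

## 2 Training with Finitely Many Sweeps

### 2.1 Generative Modeling via Drifting

Let $p$ be a target on $\mathbb R^d$, and let $q_\theta$ be the law of $f_\theta(\epsilon)$, where $\epsilon\sim\mu$ and $\theta\in\mathbb R^m$. For a drift $V_{p,q}$, the drifting loss is
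$$\mathcal L(\theta)=\mathbb E\,\big\|f_\theta(\epsilon)-\mathrm{sg}\big(f_\theta(\epsilon)+V_{p,q_\theta}(f_\theta(\epsilon))\big)\big\|^2,$$
where $\mathrm{sg}$ stops gradients. The optimizer therefore receives the *training field*
$$G(\theta)=-\tfrac12\nabla_\theta\mathcal L(\theta)=\mathbb E\big[\partial_\theta f_\theta(\epsilon)^\top V_{p,q_\theta}(f_\theta(\epsilon))\big].\tag{1}$$
By training we mean the flow $\dot\theta=G(\theta)$.

If $V_{p,q}=-\nabla\,\delta\mathcal F_p/\delta q$, the surrogate-gradient identity of Gretton et al. (2026) gives $G=-\nabla_\theta\mathcal F_p(q_\theta)$. Then $\mathcal F_p(q_\theta)$ never increases. If also $q_0=p$ minimizes $\mathcal F_p$, the Jacobian $DG(0)$ is symmetric and negative semidefinite.

### 2.2 Finite-sweep drift fields

Let $k(x,y)=\exp(-\|x-y\|^2/\tau)$ and $K\nu(x)=\int k(x,y)\,d\nu(y)$. Fix $\lambda\in(0,1]$. For compactly supported probability measures $q,\nu$, define row and column scalings by
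$$a_0=b_0=1,\qquad a_{j+1}=a_j^{1-\lambda}\,K(b_j\nu)^{-\lambda},\qquad b_{j+1}=b_j^{1-\lambda}\,K(a_jq)^{-\lambda}.\tag{2}$$
After $n$ sweeps, the pseudo-plan $a_n(x)k(x,y)b_n(y)$ has row sums $s^{q,\nu}=a_nK(b_n\nu)$. Its row barycentres are $x+\frac\tau2\nabla\log K(b_n\nu)(x)$. Subtracting the barycentres for $(q,q)$ from those for $(q,p)$ gives the drift
$$V_{p,q}=\frac\tau2\,\big(s^{q,p}s^{q,q}\big)^{\gamma}\Big(\nabla\log K(b_n^{q,p}p)-\nabla\log K(b_n^{q,q}q)\Big).\tag{3}$$
Here $\gamma=1$ corresponds to cross-weighting, and $\gamma=0$ to a final row normalization.

We call (3) a *finite-sweep drift* in either of the following cases.

- **Type R:** $0<\lambda<1$, $n\ge0$, $\gamma\in\{0,1\}$ and $d\ge1$. The choice $n=\gamma=0$ is the score-difference drift. The choice $\lambda=\frac12$, $n=\gamma=1$ is the Sinkhorn Proxy. Larger $n$ with $\lambda=\frac12$ continues the Ruiz iteration (Knight et al., 2014).
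- **Type SK:** $\lambda=1$, $n\ge1$, $\gamma=0$ and $d\ge2$. This is truncated Sinkhorn–Knopp. For even $n$ it is the drift of He et al. (2026) with $n+1$ alternating normalizations.

In all cases $V_{p,p}=0$, so $q_0=p$ forces $G(0)=0$.

## 3 Analysis of the Training Dynamics

We call $p$ *non-degenerate* if its support is compact and is not contained in the zero set of a non-zero real-analytic function on $\mathbb R^d$. Every compactly supported density is non-degenerate.

Let $f_*$ push $\mu$ to $p$. Let $\mathcal X$ be any linear space of smooth maps $\mathbb R^d\to\mathbb R^d$ that is dense in $L^2(p;\mathbb R^d)$, such as the polynomials or the one-hidden-layer tanh networks. We call its elements *features*. Our generators append one residual layer to $f_*$:
$$f_\theta=\Big(\mathrm{id}+\sum_{i=1}^Lu_i(\theta)\,\xi_i\Big)\circ f_*,\qquad \xi_i\in\mathcal X.\tag{4}$$

### 3.1 Every Jacobian occurs

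The linearization of the drift at the target is the bilinear form
$$B(\eta,\xi)=\frac{d}{dt}\Big|_{t=0}\int\eta\cdot V_{p,\,(\mathrm{id}+t\xi)_\#p}\;dp.\tag{5}$$
For the linear parametrization $u(\theta)=\theta$, we have $DG(0)_{ij}=B(\xi_i,\xi_j)$.

**Proposition 1 (Arbitrary Jacobians).** *Let $V$ be a finite-sweep drift, let $\tau>0$, and let $p$ be non-degenerate. For every $L$ and every real $L\times L$ matrix $M$, there are features with $B(\xi_i,\xi_j)=M_{ij}$ for all $i,j$.*

Taking $M=I$ gives a generator that is linear in its parameters and whose true parameter repels in every direction.

The proof, in Appendices A and B, continues the row sum $s=s^{p,p}$ to complex arguments. For the exact Sinkhorn plan, $s\equiv1$. After $n$ Ruiz sweeps, $s$ behaves like $\exp(-2^{-n}\zeta^2/\tau)$ along a complex ray, and its phase winds indefinitely however large $n$ is. After Sinkhorn–Knopp iterations, $s$ has poles.

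### 3.2 Every vector field occurs

Our main result, proved in Appendix C, prescribes the whole training field.

**Theorem 2 (Universality).** *Let $V$ be a finite-sweep drift, let $\tau>0$, let $p$ be non-degenerate, and let $m\ge1$. There are $L=60m$ features with the following property. For every bounded smooth $F:\mathbb R^m\to\mathbb R^m$ with $F(0)=0$, and every $\delta>0$, there is a smooth $u:\mathbb R^m\to\mathbb R^L$ with $u(0)=0$ and $\sup\|u\|\le\delta$ such that the generator (4) satisfies*
$$q_0=p,\qquad \theta\mapsto q_\theta\ \text{is injective},\qquad G(\theta)=F(\theta)\ \text{ for all }\theta\in\mathbb R^m.$$

The identity $G=F$ is exact, so it also determines the behaviour of discrete gradient steps, momentum or Adam. By injectivity, the dynamics are visible in the generated distribution.

**Corollary 3.** *Under the same assumptions, each of the following occurs for some identifiable generator with $q_0=p$.*

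1. *The target repels, and no divergence is non-increasing along all training trajectories. Here a divergence is any functional $\mathcal F$ that is $W_2$-continuous at $p$ and satisfies $\mathcal F(q)>\mathcal F(p)$ for $q\ne p$.*
2. *From every initialization $\theta\ne0$, the law $q_\theta$ approaches a non-constant periodic orbit that avoids $p$.*
3. *On an arbitrarily large ball of parameters, training is the Lorenz system.*

*Proof.* For the first claim take $F(\theta)=\tanh\theta$. A non-zero trajectory tends to $0$ as $t\to-\infty$, so $\mathcal F(q_{\theta(t)})\to\mathcal F(p)<\mathcal F(q_{\theta(0)})$. For the second take $F(\theta)=\big((1-\|\theta\|^2)\theta+\theta^\perp\big)/(1+\|\theta\|^4)$ on $\mathbb R^2$. For the third, multiply the Lorenz field by a cutoff. ∎

### 3.3 Leaving the neighbourhood of the target

The generators of Theorem 2 stay close to $p$. The next result, proved in Appendix D, shows that the failure is not confined to small scales.

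**Theorem 4 (Escape to any distribution).** *Let $V$ be of type R, let $\tau>0$, and let $p$ have a compactly supported density. Let $q^*$ be any compactly supported probability measure and let $\delta>0$. There is a generator (4), with smooth features and a smooth map $u:[0,1]\to\mathbb R^L$, such that*
$$q_0=p,\qquad W_2(q_1,q^*)\le\delta,\qquad G(\theta)>0\ \text{ for all }\theta\in(0,1].$$

Every initialization $\theta>0$, however small, therefore reaches $\theta=1$ in finite time. Taking $q^*$ to be a point mass gives essentially complete mode collapse from an almost perfect initial model. With the converged Sinkhorn drift this is impossible for every generator, because the Sinkhorn divergence cannot increase.

### 3.4 Illustration: repulsion at a hub

The preceding results give no rates. For a quantitative example, let $e_i$ be the standard basis of $\mathbb R^{N+1}$ and take a hub with $N$ spokes,
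$$p=\alpha\,\delta_0+\frac{1-\alpha}{N}\sum_{i=1}^N\delta_{De_i}.$$
The generator moves each atom $x$ to $x+\theta\varphi(x)e_{N+1}$. The function $\varphi$ takes one value at the hub and another on the spokes, and $\int\varphi^2dp=1$. Thus $W_2(q_\theta,p)=|\theta|$, and $G'(0)$ is the exponential growth rate of the Wasserstein error near the target.

**Proposition 5 (Fast repulsion).** *Let $\lambda=\frac12$, $n\ge1$ and $\Delta=2^{-n}D^2/\tau$. Put $\chi=\sqrt{(1+\operatorname{sech}\Delta)/2}$. There are $\alpha$ and $\varphi$, independent of $N$, such that*
$$\lim_{N\to\infty}G'(0)=\begin{cases}\frac12\chi(1-\chi)\cosh\Delta,&\gamma=1,\\[2pt] \sinh^2(\Delta/4),&\gamma=0.\end{cases}$$
*For $\gamma=1$ and $\Delta\ge2$, the limit exceeds $e^{\Delta}/25$.*

The proof is in Appendix E. In the two-mode example of Gretton et al. (2026), the proxy points the right way but is exponentially slow. Here it points the wrong way, at a rate above $e^{D^2/(2\tau)}/25$. To bound the repulsion rate by a constant for all targets of radius $D$ in all dimensions, one needs at least $\log_2(D^2/\tau)-O(1)$ Ruiz sweeps.

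## 4 Extensions

### 4.1 Finite data sets and mini-batches

Universality persists under small perturbations, as shown in Appendix C.3.

**Proposition 6 (Robustness).** *Fix $V,\tau,p,m$ as in Theorem 2, and a closed ball containing the support of $p$.*

1. *The conclusion of Theorem 2 holds, with the same features, for every target in a weak neighbourhood of $p$ among the probability measures on the ball.*
2. *Replace $G$ by the expected mini-batch update with $N^+$ data samples and $N^-$ model samples. For all sufficiently large $N^\pm$, every $F$ as in Theorem 2 is realized exactly by an identifiable generator (4). Here $u(0)$ need not vanish, but it tends to $0$ as $N^\pm\to\infty$.*

For each $m$, the theorem therefore holds on an open dense set of targets on the ball. Almost surely, this set contains the empirical measures of all sufficiently large samples from $p$.

### 4.2 The implemented normalization and remaining cases

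Algorithm 2 of Deng et al. (2026) normalizes the positive and negative rows jointly. With the Gaussian kernel, equal batch sizes and no self-masking, this multiplies the Sinkhorn Proxy by $\sqrt{Kp\,Kq}/(Kp+Kq)$. The factor is smooth and equals $\frac12$ at $q=p$, so it only halves $B$. Proposition 1, Theorem 2 and Corollary 3 therefore hold for this field too.

We do not cover the Laplace kernel, targets with unbounded support, or Sinkhorn–Knopp in dimension one. Our generators are built for the purpose, and we make no claim about standard architectures at typical initializations. The results show that a stability guarantee for a finite-sweep drift must use properties of the generator. Smoothness of the target, the choice of temperature and the number of sweeps cannot supply one.

## A Linearization at the Target

In Appendices A, B and D we rescale space so that $\tau=1$. We write $\xi_u=\sum_iu_i\xi_i$.

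**Regularity.** Let $\nu,\nu'$ be probability measures on a fixed closed ball. Consider the scalings and the drift for these measures, or for their images under maps $\mathrm{id}+\xi_u$. They are built from $k$ by finitely many integrations against $\nu$ or $\nu'$, smooth substitutions, derivatives, products, and powers of positive functions. Hence they are smooth in $(u,x)$, and all their derivatives are jointly continuous in $(u,x,\nu,\nu')$ for the weak topology.

### A.1 A factorization of the linearized drift

Let $S=\operatorname{supp}p$. At $q=\nu=p$ the two scalings in (2) coincide. We write
$$w_j=a_j=b_j,\qquad h_j=K(w_jp),\qquad s=w_nh_n,$$
so that $w_{j+1}=w_j^{1-\lambda}h_j^{-\lambda}$. These functions are positive and real-analytic on $\mathbb R^d$, and each $h_j$ is entire. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $k_x=k(x,\cdot)$.

**Lemma 7.** *There are bounded linear maps $C_j:C(S)\to C(S)$, for $j<n$, with the following property. Define $R_jg=K\big(C_j(g|_S)\,p\big)$ and*
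$$\ell_i(x)=s(x)^{2\gamma}\,\partial_i\Big(\frac{k_x}{h_n(x)}\Big),\qquad r_i(x)=\partial_i\Big(w_n(x)k_x+\sum_{j<n}w_j(x)R_jk_x\Big).\tag{6}$$
*For a field $\xi$ with components $\xi^i$, put $\ell[\xi]=\int\sum_i\xi^i\ell_i\,dp$ and $r[\xi]=\int\sum_i\xi^ir_i\,dp$. Then*
$$B(\eta,\xi)=-\tfrac12\langle\ell[\eta],r[\xi]\rangle_{\mathcal H}.$$

*Proof.* Let $q_t=(\mathrm{id}+t\xi)_\#p$. The bracket in (3) vanishes at $t=0$, so the prefactor need not be differentiated. The two terms of the bracket have the same first measure $q_t$, so the derivatives through that measure cancel at $t=0$. Hence
$$\frac{d}{dt}\Big|_0V_{p,q_t}=-\tfrac12s^{2\gamma}\,\nabla\frac{\Phi_n}{h_n},\qquad\text{where }\ \Phi_j=\frac{d}{dt}\Big|_0K(b_j^{p,q_t}q_t).$$

Let $\alpha_j,\beta_j$ be the derivatives at $t=0$ of $\log a_j^{p,q_t}$ and $\log b_j^{p,q_t}$. Put $T_j=\int\xi(y)\cdot\nabla_y\big(w_j(y)k_y\big)\,dp(y)$. Then $\alpha_0=\beta_0=0$ and
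$$\Phi_j=T_j+K(w_j\beta_jp),$$
$$\alpha_{j+1}=(1-\lambda)\alpha_j-\lambda\frac{\Phi_j}{h_j},\qquad\beta_{j+1}=(1-\lambda)\beta_j-\lambda\frac{K(w_j\alpha_jp)}{h_j}.$$
By induction, $(w_n\beta_n)|_S=\sum_{j<n}C_j(T_j|_S)$ for bounded maps $C_j$ that do not depend on $\xi$. Since $\|R_jg\|\le\|C_j\|\sup_S|g|$, each $R_j$ is bounded on $\mathcal H$. Therefore $\Phi_n=T_n+\sum_{j<n}R_jT_j=r[\xi]$. The claim follows from $\langle\ell_i(x),g\rangle=s^{2\gamma}\partial_i(g/h_n)(x)$. ∎

### A.2 Two reductions

Let $\mathcal W$ be the closure of $\{(\ell[\xi],r[\xi]):\xi\in\mathcal X\}$ in $\mathcal H\times\mathcal H$. For $X=(X^\ell,X^r)$ and $Y=(Y^\ell,Y^r)$, put $\mathsf B(X,Y)=\langle X^\ell,Y^r\rangle$. A *Gram matrix* is a matrix $(\mathsf B(X_i,X_j))_{ij}$ with all $X_i\in\mathcal W$. If $M$ is a Gram matrix, so is $C^\top MC$ for every real rectangular $C$. Let
$$J_L=\begin{pmatrix}0&I_L\\0&0\end{pmatrix}.$$

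**Lemma 8.** *If $\|M-J_L\|<\frac14$ in operator norm, then every real $L\times L$ matrix $A$ equals $C^\top MC$ for some real $2L\times L$ matrix $C$.*

*Proof.* By rescaling $C$, we may assume $\|A\|\le\frac12$. For $C_Y=\binom IY$ we have $C_Y^\top J_LC_Y=Y$, and $\|C_Y\|^2\le2$ when $\|Y\|\le1$. So $Y\mapsto A-C_Y^\top(M-J_L)C_Y$ maps the unit ball to itself. Brouwer's theorem gives a fixed point, which satisfies $C_Y^\top MC_Y=A$. ∎

By Lemmas 7 and 8, Proposition 1 follows once we show that **each $J_L$ is a limit of Gram matrices**.

We now complexify $\mathcal H$ and $\mathcal W$, extending $\langle\cdot,\cdot\rangle$ and $\mathsf B$ bilinearly and using the Hermitian norm. The map $x\mapsto k_x$ extends to an entire map $\mathbb C^d\to\mathcal H_{\mathbb C}$, with $\langle g,k_z\rangle=g(z)$ and $\overline{k_z}=k_{\bar z}$. Given a real line $x+\zeta e$, with $e=e_i$ a coordinate vector, write $\ell(\zeta)=\ell_i(x+\zeta e)$ and $r(\zeta)=r_i(x+\zeta e)$.

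**Lemma 9.** *The pair $(\ell(\zeta),r(\zeta))$ lies in $\mathcal W$ for real $\zeta$, and every analytic continuation of it lies in $\mathcal W_{\mathbb C}$.*

*Proof.* Let $(g_1,g_2)\in\mathcal W^\perp$. The real-analytic vector field with components $\langle g_1,\ell_i\rangle+\langle g_2,r_i\rangle$ is orthogonal to $\mathcal X$ in $L^2(p)$. It therefore vanishes on $S$, and by non-degeneracy on all of $\mathbb R^d$. Its analytic continuations vanish as well. ∎

## B Proof of Proposition 1

### B.1 Asymptotics along a ray

**Lemma 10.** *Let $H$ be entire of exponential type, with $H(0)\neq0$. For almost every $\psi$, the ray $\zeta=te^{i\psi}$, $t\ge0$, contains no zero of $H$, and $H'/H=o(t)$ along it.*

*Proof.* By Hadamard's factorization (Boas, 1954),
$$\frac{H'(\zeta)}{H(\zeta)}=c+\sum_a\frac{\zeta}{a(\zeta-a)},$$
where the zeros $a$ satisfy $\sum_a|a|^{-4/3}<\infty$. Put $d_a(\psi)=|a|^{-2}|\sin(\psi-\arg a)|^{-1}$. The function $\sum_ad_a^{2/3}$ is integrable in $\psi$, so $\sum_ad_a(\psi)<\infty$ for almost every $\psi$. Such a ray contains no zero, and on it $|a(\zeta-a)|^{-1}\le d_a(\psi)$. Dominated convergence gives $\sum_a|a(\zeta-a)|^{-1}\to0$. ∎

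Let $V$ be of type R, and restrict all functions to the line $\zeta e_1$. Primes denote derivatives in $\zeta$. We have $h_j=e^{-\zeta^2}H_j$, where
$$H_j(\zeta)=\int e^{2\zeta y_1-\|y\|^2}w_j(y)\,dp(y)$$
has exponential type. Fix $\psi\in(0,\pi/4)$ with $\cos2\psi\le\frac14$ such that Lemma 10 applies to $H_0,\dots,H_n$. Continue all functions along the ray $\zeta=te^{i\psi}$.

Put $\rho_j=(1-\lambda)^j$, $\rho=\rho_n>0$ and $\tilde w_j=e^{-\zeta^2}w_j$. Then $\tilde w_{j+1}=\tilde w_j^{1-\lambda}H_j^{-\lambda}$ and $s=\tilde w_nH_n$. Induction on $j$ and integration along the ray give
$$(\log\tilde w_j)'=-2\rho_j\zeta+o(t),\qquad\log\tilde w_j=-\rho_j\zeta^2+o(t^2),\qquad\log H_j=o(t^2).\tag{7}$$
In particular, $|\tilde w_j|$ and $|s|$ lie between $e^{-t^2/4-o(t^2)}$ and $e^{o(t^2)}$.

### B.2 Drifts of type R

**Step 1: the two vectors become parallel.** Let $E_\zeta=e^{\zeta^2}k_{\zeta e_1}$, so that $\langle E_\zeta,E_z\rangle=e^{2\zeta z}$. Differentiating this identity gives
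$$\|E_\zeta\|=e^{t^2},\qquad\|E'_\zeta-2\bar\zeta E_\zeta\|=\sqrt2\,e^{t^2}.$$
In this notation, (6) reads
$$\ell=s^{2\gamma}(E_\zeta/H_n)',\qquad r=(\tilde w_nE_\zeta)'+\sum_{j<n}(\tilde w_jR_jE_\zeta)'.$$
On $S$, the function $E_\zeta(y)=e^{2\zeta y_1-\|y\|^2}$ and its $\zeta$-derivative are at most $e^{O(t)}$. The sum over $j<n$ therefore has norm at most $e^{o(t^2)}$.

Define
$$A_\ell=2\bar\zeta\,s^{2\gamma}H_n^{-1}e^{t^2},\qquad A_r=2(\bar\zeta-\rho\zeta)\,\tilde w_ne^{t^2}.$$
Since $|\bar\zeta-\rho\zeta|\ge t\sin\psi$, we have $|A_r|\ge e^{3t^2/4-o(t^2)}$. With the unit vector $\hat E=e^{-t^2}E_\zeta$, it follows from (7) and Lemma 10 that, in norm,
$$\ell/A_\ell=\hat E+o(1),\qquad r/A_r=\hat E+o(1).\tag{8}$$

**Step 2: their relative phase winds.** We have
$$\kappa:=A_r/A_\ell=(1-\rho e^{2i\psi})\,s^{1-2\gamma}.$$
By (7), a continuous argument of $\kappa$ equals $(2\gamma-1)\rho t^2\sin2\psi+o(t^2)$. Hence for every angle $\phi$ there are arbitrarily large $t$ with $\kappa/|\kappa|=e^{i\phi}$.

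Put $X_t=(\ell,r)/(A_\ell|\kappa|^{1/2})$, which lies in $\mathcal W_{\mathbb C}$ by Lemma 9. Note that $\langle\hat E,\hat E\rangle=e^{2\zeta^2-2t^2}\to0$. Along the chosen values of $t$, (8) gives
$$\mathsf B(\overline{X_t},X_t)\to e^{i\phi},\qquad\mathsf B(X_t,X_t)\to0.$$
So the Gram matrix of $\operatorname{Re}X_t$ and $\operatorname{Im}X_t$ tends to
$$Q_\phi=\frac12\begin{pmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{pmatrix}.$$

**Step 3: distant blocks decouple.** Call $g\in\mathcal H_{\mathbb C}$ *tame* if $\zeta\mapsto\langle g,E_\zeta\rangle$ has exponential type. The vectors $E_z$, $E'_z$ and $K(fp)$, with $f$ continuous on $S$, are tame. So are their conjugates. Hence both components of $\operatorname{Re}X_{t_0}$ and $\operatorname{Im}X_{t_0}$ are tame for each fixed $t_0$.

For a fixed tame $g$, the formulas of Step 1 give
$$|\langle g,\ell/A_\ell\rangle|+|\langle g,r/A_r\rangle|\le e^{-3t^2/4+o(t^2)}.$$
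Also $|\kappa|^{\pm1/2}\le e^{t^2/8+o(t^2)}$. All Gram entries between the block at $t_0$ and the block at $t$ therefore tend to zero as $t\to\infty$.

Choosing $t_1\ll t_2\ll\cdots$ successively, we find that every block-diagonal matrix with blocks $Q_{\phi_a}$ is a limit of Gram matrices. So is every finite sum $\sum_aC_a^\top Q_{\phi_a}C_a$. The angles $0$, $\pi$ and $\pi/2$ supply all summands of the forms $vv^\top$, $-vv^\top$ and $vw^\top-wv^\top$. Every real square matrix, and in particular $J_L$, is a finite sum of these. ∎

### B.3 Drifts of type SK

Here $w_{j+1}=1/h_j$ and $s=h_n/h_{n-1}$. On every complexified line, $\ell$ and $r$ are meromorphic.

**Step 1: $s$ is not constant.** Suppose $h_j\propto h_{j-1}$ for some $j\ge1$. The operator $K$ is injective on finite signed measures, so $w_j\propto w_{j-1}$ on $S$, and hence on $\mathbb R^d$. For $j\ge2$ this says $h_{j-1}\propto h_{j-2}$. For $j=1$ it says that $Kp$ is constant, which is impossible because $Kp$ is positive and vanishes at infinity.

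Thus some partial derivative of $s$ is non-zero on an open set. Since $d\ge2$, there are infinitely many parallel lines $x+\zeta e$ on which $s$ is not constant.

**Step 2: $s$ has a pole on each such complexified line.** We use Krein's theorem (Rosenblum and Rovnyak, 1994, Chapter 6). Suppose an entire function $f$ is a quotient of bounded analytic functions in each half-plane $\pm\operatorname{Re}\zeta>0$. The theorem states that $f$ has exponential type equal to $\max_\pm\limsup_{t\to\infty}t^{-1}\log|f(\pm t)|$.

On the line, $e^{\zeta^2}h_j$ is the Laplace transform of a compactly supported positive measure. Hence $s$ is such a quotient in both half-planes. For real $\zeta$, the value of $s$ lies between the minimum and the maximum of $w_n/w_{n-1}$ on $S$. If $s$ were entire, it would have exponential type zero and be bounded on a line. By the Phragmén–Lindelöf principle it would be constant (Boas, 1954), a contradiction.

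**Step 3: poles give vectors with zero first component.** Let $z=x+\zeta_0e$ be a pole of $s$. It is not real, because $h_{n-1}>0$ on $\mathbb R^d$. Let $\sigma$ be the order of the zero of $h_{n-1}$ at $\zeta_0$. The order of $h_n$ there is smaller.

By Lemma 9 and Cauchy's formula, the coefficient of $(\zeta-\zeta_0)^{-\sigma-1}$ in $(\ell,r)$ belongs to $\mathcal W_{\mathbb C}$. By (6), it is a non-zero multiple of
$$\big(0,\ k_z+K(f_zp)\big)$$
for some continuous $f_z:S\to\mathbb C$. Distinct lines give distinct points $z$.

These vectors are linearly independent. Indeed, suppose $\sum_ac_ak_{z_a}=K(fp)$ with $f$ continuous. Taking Fourier transforms shows that $\sum_ac_ae^{-iv\cdot z_a}$ is bounded for $v\in\mathbb R^d$. Restrict to a line $v=tv_0$ for which the numbers $v_0\cdot z_a$ are distinct and not real. By a Vandermonde argument, each summand is a linear combination of translates of the sum, and so is bounded on $\mathbb R$. This forces every $c_a=0$.

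**Step 4: conclusion.** By Step 3, the space $\{g\in\mathcal H:(0,g)\in\mathcal W\}$ is infinite-dimensional. Choose orthonormal $g_1,\dots,g_L$ in it, all orthogonal to $h_n$.

The map $X\mapsto(\langle X^\ell,g_b\rangle)_b$ sends $\mathcal W$ onto $\mathbb R^L$. Otherwise some non-zero combination $g$ of the $g_b$ would be orthogonal to every $\ell_i(x)$. Then $g/h_n$ would be constant, contradicting $g\perp h_n$.

Choose $X_a\in\mathcal W$ with $\langle X_a^\ell,g_b\rangle=\delta_{ab}$, and replace each $X_a$ by $X_a-\sum_b\mathsf B(X_b,X_a)\,(0,g_b)$. The Gram matrix of $X_1,\dots,X_L,(0,g_1),\dots,(0,g_L)$ is then $J_L$. ∎

## C From Jacobians to Vector Fields

Given features $\xi_1,\dots,\xi_L$, put $q^u=(\mathrm{id}+\xi_u)_\#p$ and define a smooth one-form on $\mathbb R^L$ by
$$\omega_u(v)=\int\xi_v(x)\cdot V_{p,q^u}\big(x+\xi_u(x)\big)\,dp(x).\tag{9}$$
By (1), the training field of the generator (4) is a pullback: $G\cdot d\theta=u^*\omega$. The form $\omega$ vanishes at $0$, and its Jacobian there is $(B(\xi_i,\xi_j))_{ij}$.

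### C.1 A normal form

**Lemma 11.** *Let $\omega$ be a smooth one-form on $\mathbb R^{60m}$ that vanishes at $u_0$. Suppose its Jacobian $M$ at $u_0$ satisfies $\|M-J_{30m}\|<\frac14$. Then there is an injective smooth map $\Psi$, defined near $0\in\mathbb R^{3m}\times\mathbb R^{3m}$, with $\Psi(0)=u_0$ and $\Psi^*\omega=y\cdot dx$.*

*Proof.* On $\mathbb R^{30m}$ use coordinates $z=(x,y)$, $a$, $a'$, $b$, $b'$, each in $\mathbb R^{6m}$. Consider the linear one-form
$$\omega^0=y\cdot dx+a'\cdot da+b'\cdot db+d(a\cdot b).$$
By Lemma 8, some affine map sending $0$ to $u_0$ pulls $\omega$ back to a form $\omega^1$ with linear part $\omega^0$. This map is injective because $d\omega^0$ is non-degenerate.

The forms $d\omega^1$ and $d\omega^0$ are symplectic near $0$ and agree at $0$. Darboux's theorem (McDuff and Salamon, 2017) gives a local diffeomorphism $\Theta$ fixing $0$ with $\Theta^*d\omega^1=d\omega^0$. After composing with a linear symplectic map, we may assume $D\Theta(0)=I$. Then $\Theta^*\omega^1-\omega^0$ is closed and vanishes to second order. It therefore equals $dP$ for a function $P$ vanishing to third order.

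Set $a'=b'=0$, $a=z$ and $b=\Sigma z$, where $\Sigma$ is a matrix. The form becomes
$$y\cdot dx+d\big(z^\top\Sigma z+P(z,z,0,\Sigma z,0)\big).$$
Taylor's formula in $z$ gives $P(z,z,0,\Sigma z,0)=z^\top E(z,\Sigma)z$, with $E$ smooth and $E(0,\Sigma)=0$. By the implicit function theorem, $\Sigma+E(z,\Sigma)=0$ has a smooth solution $\Sigma(z)$ near $z=0$. With this choice only $y\cdot dx$ remains. The resulting map is injective because $z$ is one of the coordinates. ∎

### C.2 Proof of Theorem 2

By Proposition 1, choose $60m$ features whose Jacobian is $M=J_{30m}+\frac18I$. This matrix is invertible and satisfies the hypothesis of Lemma 11.

The map $u\mapsto\big(\int\xi_i\cdot V_{p,q^u}\,dp\big)_i$ has Jacobian $M$ at $0$, so it is injective on a neighbourhood $O$ of $0$. It depends on $u$ only through $q^u$. Hence $u\mapsto q^u$ is injective on $O$.

For $\sigma>0$ and $i=1,\dots,m$, define three coordinates of $x$ and three of $y$ by
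$$x^{(i)}=\sigma\Big(\sin\frac{\theta_i}{\sigma^2},\ \cos\frac{\theta_i}{\sigma^2}-1,\ \tanh\theta_i\Big),\qquad y^{(i)}=\sigma F_i(\theta)\Big(\cos\frac{\theta_i}{\sigma^2},\ -\sin\frac{\theta_i}{\sigma^2},\ 0\Big).$$
Then $y\cdot dx=\sum_iF_i\,d\theta_i$. The map $\theta\mapsto(x,y)$ is injective, vanishes at $0$, and is $O(\sigma)$ uniformly in $\theta$.

For small $\sigma$, the map $u(\theta)=\Psi(x(\theta),y(\theta))$ is therefore defined on all of $\mathbb R^m$. It is injective, takes values in $O\cap\{\|u\|\le\delta\}$, and satisfies $u(0)=0$ and $u^*\omega=F\cdot d\theta$. ∎

On a bounded set of parameters, the fast oscillation can be avoided at the cost of a constant change of time. Taking $x=(\sigma\theta,0,0)$ and $y=(\sigma F(\theta),0,0)$ gives $G=\sigma^2F$.

### C.3 Proof of Proposition 6

Keep the features of Appendix C.2. Let $\omega^{\nu,\nu'}$ be the form (9) with $\nu$ as the target and $\nu'$ as the law of $f_*$.

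For the first claim, $\omega^{p',p'}$ vanishes at $0$, and its Jacobian there is weakly continuous in $p'$. For $p'$ near $p$, this Jacobian is invertible and at distance less than $\frac14$ from $J_{30m}$. Appendix C.2 used nothing else.

For the second claim, the expected update is the pullback of $\mathbb E\,\omega^{\hat p,\hat p'}$. Here $\hat p$ and $\hat p'$ are independent empirical measures of $p$, of sizes $N^+$ and $N^-$. By the regularity in Appendix A, the law of large numbers and bounded convergence, this smooth form tends to $\omega$ in $C^1$ on the unit ball. Since $M$ is invertible, for large $N^\pm$ it has a zero $u_0$ tending to $0$, with Jacobian tending to $M$. Apply Lemma 11 at $u_0\in O$ and repeat the construction of Appendix C.2. ∎

## D Escape to Any Distribution

### D.1 The training form is nowhere closed

For a measure $q$ and $q_t=(\mathrm{id}+t\xi)_\#q$, define
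$$B_q(\eta,\xi)=\frac d{dt}\Big|_0\int\eta(x)\cdot V_{p,q_t}\big(x+t\xi(x)\big)\,dq(x).$$

**Lemma 12.** *Let $V$ be of type R, and let $p,q$ have compactly supported densities. Then the skew form $B_q(\eta,\xi)-B_q(\xi,\eta)$ has infinite rank on smooth vector fields.*

*Proof.* **Step 1: the derivative of the drift.** In this proof, $w_j$ and $h_j=K(w_jq)$ refer to the pair $(q,q)$. The scalings $a_j,b_j$ and the functions $h_j^+=K(b_jp)$ refer to $(q,p)$. Thus $V=\frac12Z\nabla\Phi$, where $\Phi=\log(h_n^+/h_n)$ and $Z=(a_nh_n^+w_nh_n)^\gamma$. By (2), $\log Z=\sum_{j\le n}c_j\log(h_j^+h_j)$ for some constants $c_j$.

Let a dot denote the derivative along $q_t$ at a fixed point of space. Then
$$\dot V=\frac Z2\Big[\nabla\Big(\frac{\dot h_n^+}{h_n^+}-\frac{\dot h_n}{h_n}\Big)+\nabla\Phi\sum_{j\le n}c_j\Big(\frac{\dot h_j^+}{h_j^+}+\frac{\dot h_j}{h_j}\Big)\Big].$$
Write $T[W]=\int\xi(y)\cdot\nabla_y\big(W(y)k_y\big)\,dq(y)$. We have
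$$\dot h_j=T[w_j]+K(\dot w_jq),\qquad\dot h_j^+=K(\dot b_jp).$$
Restrict all functions to the compact set $\operatorname{supp}p\cup\operatorname{supp}q$. As in Lemma 7, differentiating (2) shows that $\dot w_j,\dot a_j,\dot b_j$ are bounded linear functions of the $T[w_i]$ and $T[a_i]$, in the supremum norm. We call $K(\dot w_jq)$ and $K(\dot b_jp)$ the *indirect* terms. It follows that $\dot V(x)=\int\Gamma(x,y)\xi(y)\,dq(y)$ for a real-analytic matrix kernel $\Gamma$.

**Step 2: reduction to the kernel.** On $L^2(q;\mathbb R^d)$, the skew form is the sum of multiplication by $DV-DV^\top$ and a compact operator with kernel $\Gamma(x,y)-\Gamma(y,x)^\top$. Suppose the sum has finite rank. A compact multiplication operator on an atomless space is zero, so the kernel itself has finite rank. Its minors of some fixed size then vanish on $\operatorname{supp}q$, and by analyticity everywhere.

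Let $g(z,\zeta)=\Gamma_{11}(ze_1,\zeta e_1)$ and $\Lambda(z,\zeta)=g(z,\zeta)-g(\zeta,z)$. Finite rank gives real points $x_b,y_a$ and constants $c_{ab}$ with
$$\Lambda(z,\zeta)=\sum_{a,b}c_{ab}\,\Lambda(z,y_a)\,\Lambda(x_b,\zeta).\tag{10}$$

**Step 3: growth along a ray.** Choose $\psi$ as in Appendix B.1, so that Lemma 10 applies to all $H_j=e^{\zeta^2}h_j$ and $H_j^+=e^{\zeta^2}h_j^+$. The estimates (7) hold for $\tilde w_j$ and equally for $\tilde a_j=e^{-\zeta^2}a_j$. They also hold on the conjugate ray. Hence $\Phi'=o(t)$ and $\log Z=-2\gamma\rho\zeta^2+o(t^2)$.

Apart from the indirect terms, $g(z,\zeta)$ equals
$$\frac{Z(z)}2\,\partial_\zeta\Big[-\partial_z\frac{e^{2z\zeta}\tilde w_n(\zeta)}{H_n(z)}+\Phi'(z)\sum_{j\le n}c_j\frac{e^{2z\zeta}\tilde w_j(\zeta)}{H_j(z)}\Big].\tag{11}$$
The indirect terms have the same shape, with weights among the $\tilde w_i,\tilde a_i$ and denominators among the $H_j,H_j^+$. In them, $e^{2z\zeta}$ is replaced by an entire function bounded by $Ce^{C(|z|+|\zeta|)}$.

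Now put $\zeta=te^{i\psi}$ and $z=\bar\zeta$. The indirect terms are at most $e^{o(t^2)}$. So is each factor on the right of (10), since one of its arguments is fixed.

In (11) the first term dominates. The summand $j=n$ is smaller because $\Phi'=o(t)$. The summands $j<n$ are exponentially smaller because $\rho_j>\rho$ and $\cos2\psi>0$. Therefore
$$g(\bar\zeta,\zeta)=-(2+o(1))\,\zeta(\bar\zeta-\rho\zeta)\,e^{2t^2}\,\frac{Z(\bar\zeta)\,\tilde w_n(\zeta)}{H_n(\bar\zeta)}.$$
Its modulus is at least $e^{5t^2/4-o(t^2)}$, and its continuous argument is $(2\gamma-1)\rho t^2\sin2\psi+o(t^2)$. So it is purely imaginary for arbitrarily large $t$. For those $t$, the quantity $\Lambda(\bar\zeta,\zeta)=2i\operatorname{Im}g(\bar\zeta,\zeta)$ has modulus at least $e^{t^2}$. This contradicts the analytic continuation of (10). ∎

### D.2 Proof of Theorem 4

**Step 1: a path to follow.** By Brenier (1991), $q^*=(\nabla\phi_0)_\#p$ for a convex Lipschitz function $\phi_0$. Mollifying $\phi_0$ and adding a small multiple of $\|x\|^2$ gives a smooth strongly convex $\phi$ with $W_2((\nabla\phi)_\#p,q^*)<\delta/2$. Let $\xi_1=\nabla\phi-\mathrm{id}$. For $t\in[0,1]$, the map $\mathrm{id}+t\xi_1$ is a diffeomorphism, so it sends $p$ to a compactly supported density. By Proposition 1, choose $\xi_2$ with $B(\xi_2,\xi_2)=1$.

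At $u=te_1$, the two-form $d\omega$ is, up to sign, the skew form of Lemma 12 evaluated on the fields $\xi_i\circ(\mathrm{id}+t\xi_1)^{-1}$. By that lemma and compactness of $[0,1]$, we can add finitely many smooth features so that $d\omega$ has rank at least $4$ on the segment $[0,e_1]$. The same then holds on a convex open neighbourhood $O$ of the segment.

The Jacobian of $\omega$ has rank at least $2$ on $O$. The zero set of $\omega$ is therefore locally contained in a submanifold of codimension $2$, and its complement $O'$ in $O$ is open, dense and connected. On $O'$ we have $\omega\wedge d\omega\ne0$, since otherwise $d\omega$ would have rank at most $2$.

**Step 2: positive paths.** Call a path *positive* if $\omega(\dot u)>0$ along it. We claim that any $u_A\in O'$ can be joined to any $u_B\in O'$ by a piecewise smooth positive path.

Take a vector field $Y$ on $O'$ with $\omega(Y)=1$, and put $Y_i=e_i-\omega(e_i)Y$. These fields span $\ker\omega$. Because $\omega\wedge d\omega\neq0$, they and their brackets span $\mathbb R^L$ at every point. By the Chow–Rashevskii theorem (Montgomery, 2002), any two points of $O'$ are joined by finitely many integral curves of the fields $\pm Y_i$.

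There is a non-empty open set $U\subset O'$, near $u_B$, from which the straight segment to $u_B$ is positive. Join $u_A$ to a point of $U$ by integral curves as above. Now add $\varepsilon Y$ to each field used. The perturbed path is positive, and for small $\varepsilon$ it still ends in $U$. This proves the claim.

**Step 3: conclusion.** Along $u(\theta)=\theta e_2$ we have $\omega(\dot u)=\theta+O(\theta^2)$. For small $\theta>0$ this path is positive and lies in $O'$. Continue it by a positive path to a point $u_B\in O'$ so close to $e_1$ that $W_2(q^{u_B},q^*)\le\delta$. Positivity is an open condition that is convex in the velocity, so it survives smoothing the corners. Rescaling the parameter interval to $[0,1]$ gives $G(\theta)=\omega(\dot u(\theta))>0$ on $(0,1]$. ∎

## E Proof of Proposition 5

The barycentres for $(q_\theta,p)$ have last coordinate zero. Those for $(q_\theta,q_\theta)$ have last coordinate $\theta K(w_n\varphi p)/h_n+o(\theta)$. Writing $\mathbb E$ for expectation under $p$, we obtain
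$$G'(0)=-\mathbb E\big[\varphi\,s^{2\gamma}\,K(w_n\varphi p)/h_n\big].$$

Every function here takes one value $f_0$ at the hub and one value $f_1$ on the spokes. With $\kappa=e^{-D^2/\tau}$,
$$K(fp)=\Big(\alpha f_0+(1-\alpha)\kappa f_1,\ \ \alpha\kappa f_0+(1-\alpha)\big(\kappa^2+\tfrac{1-\kappa^2}N\big)f_1\Big).$$
So $G'(0)$ is a continuous function of $1/N$, and we may evaluate its limit at $1/N=0$. There $K(fp)=v\,\mathbb E[vf]$, with $v=(1,\kappa)$.

The functions $c_j=w_jv$ satisfy $c_0=v$ and $c_{j+1}=(c_j/\mathbb Ec_j)^{1/2}$. Hence $c=c_n$ is proportional to $(1,e^{-\Delta})$, with $\mathbb Ec^2=1$. Moreover $s=c\,\mathbb Ec$ and $K(w_n\varphi p)/h_n=\mathbb E[c\varphi]/\mathbb Ec$. Therefore
$$\lim_{N\to\infty}G'(0)=-(\mathbb Ec)^{2\gamma-1}\,\mathbb E[c^{2\gamma}\varphi]\,\mathbb E[c\varphi].$$
In a Euclidean plane, the maximum of $-\langle f,\varphi\rangle\langle g,\varphi\rangle$ over unit vectors $\varphi$ is $\frac12\big(\|f\|\|g\|-\langle f,g\rangle\big)$. We take $\varphi$ to be a maximizer.

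For $\gamma=1$, take $\alpha=(1+e^{2\Delta})^{-1}$. Then $c^2=\big(\frac1{2\alpha},\frac1{2(1-\alpha)}\big)$, and
$$\mathbb Ec=\chi,\qquad\mathbb Ec^3=\chi\cosh\Delta,\qquad\mathbb Ec^4=\cosh^2\Delta.$$
The maximum is $\frac12\chi(1-\chi)\cosh\Delta$. If $\Delta\ge2$, then $2^{-1/2}\le\chi\le0.8$, so the maximum is at least $0.08\cosh\Delta>e^\Delta/25$.

For $\gamma=0$, take $\alpha=(1+e^\Delta)^{-1}$. Then $c/\mathbb Ec=\big(\frac1{2\alpha},\frac1{2(1-\alpha)}\big)$ has mean $1$ and $L^2(p)$ norm $\cosh(\Delta/2)$. The maximum is $\frac12\big(\cosh(\Delta/2)-1\big)=\sinh^2(\Delta/4)$. ∎
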